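# On the Distribution Sampled by Interacting Metropolis Models in High Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** The interacting Metropolis model of Del Moral and Doucet converges to its target $\pi\propto e^{-H}\nu$ as the time and the population size $N$ tend to infinity. We ask what it samples when the moves are local and $N$ is subexponential in the dimension $d$. For finite-range lattice spin systems at any temperature, we prove that it samples $e^{-2H}\nu$, up to relative entropy $o(d)$, as soon as $N\to\infty$, $\log N=o(d)$ and the time is large compared with $d$. The proof rests on a non-asymptotic entropy estimate for the ancestral lines of a Feynman–Kac particle model whose mean potential varies slowly. For smooth product targets on the torus, Gaussian steps of variance $\ell^2/d$ and multinomial selection, we obtain a diffusion limit that also covers fixed $N$. Its equilibria are the powers $\pi^{2(1-c)}$, where $c$ is the probability that two particles have the same parent. The target is an equilibrium exactly when $c=1/2$.

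**Key words:** Interacting Metropolis models, Feynman–Kac formulae, genealogical trees, relative entropy, spin systems, scaling limits.

**MSC (2020):** 65C05, 65C35, 60K35.

## 1 Introduction

Population methods for sampling a Boltzmann–Gibbs measure replace the acceptance step of the Metropolis algorithm by a competition between particles. In the model of Del Moral and Doucet [5], each of $N$ particles proposes a move, and the proposals reproduce in proportion to their Metropolis ratios. The infinite population converges to the target at a rate which does not depend on the target. Under a mixing condition, the finite population follows it with an error $O(N^{-1/2})$, uniformly in time.

The constant in this error bound is exponential in the oscillation of the Hamiltonian. For a system with $d$ components the bound therefore says nothing until $N$ is exponential in $d$. Yet with local moves the weights stay of order one, and smaller populations show no sign of weight degeneracy. What do these populations sample?

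For two standard classes of high-dimensional models, we show that large subexponential populations sample the Boltzmann–Gibbs measure *at half the prescribed temperature*. The reason is that selection has two effects. It favours good moves, and it favours particles whose future moves will be good on average. The two effects together produce $\pi$. The first one alone produces $\pi^2$, and we prove that the second is negligible below exponential population sizes.

We first state the results and then compare them with earlier work. We write $\mu(f)=\int f\,d\mu$, $Kf(x)=\int K(x,dy)f(y)$ and $(\mu\times K)(dx,dy)=\mu(dx)K(x,dy)$. Relative entropy is denoted by $\mathrm{Ent}(\mu|\mu')$, and $\|\mu-\mu'\|_{\rm tv}=\sup_A|\mu(A)-\mu'(A)|$. We shall use the standard inequality

$$\mu(A)\le\frac{\mathrm{Ent}(\mu|\mu')+\log2}{\log(1/\mu'(A))}.\tag{1}$$

### 1.1 Description of the model and main results

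Let $K$ be a Markov kernel on a standard Borel space $S$, let $G>0$ be a measurable function on $S^2$, and let $N\ge2$. From an arbitrary initial configuration, the population $U_n=(U_n^i)_{i\le N}$ evolves in two steps.

*Mutation.* Draw $V_n^i\sim K(U_n^i,\cdot)$ independently. Put $G_n^i=G(U_n^i,V_n^i)$ and $w_n^i=G_n^i/\sum_jG_n^j$.

*Selection.* Set $U_{n+1}^i=V_n^{A_n^i}$. Given the past and the proposals, the indices $A_n^1,\dots,A_n^N$ are independent and satisfy

$$\sum_i\mathbb P(A_n^i=j)=Nw_n^j,\qquad 1\le j\le N.\tag{2}$$

Multinomial selection is the case where each $A_n^i$ has law $w_n$. In [5], particle $i$ keeps its own proposal with probability $\varepsilon_0G_n^i$, for a constant $\varepsilon_0\ge0$, and otherwise draws from $w_n$. This rule also satisfies (2).

Choose a particle $X_n$ uniformly at time $n$. Let $\eta_n$ be its law and $(X_{p,n})_{p\le n}$ its ancestral line. Define the *fitness* $g$ and the *informed kernel* $P$ by

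$$g(x)=\int K(x,dy)G(x,y),\qquad P(x,dy)=\frac{K(x,dy)G(x,y)}{g(x)}.$$

Let $\mathbb P_\mu^{(m)}$ be the law of $m$ steps of the $P$-chain started from $\mu$. Consider the following conditions, required for all $x\in S$:

$$\int K(x,dy)\,G(x,y)^{\pm4}\le B^4,\tag{A1}$$

$$\int K(x,dy)\,G(x,y)\,|g(y)-g(x)|\le\lambda.\tag{A2}$$

**Theorem 1.** *Under (A1) and (A2), for all $1\le m\le n$,*

$$\mathrm{Ent}\Big(\mathrm{Law}(X_{n-m,n},\dots,X_{n,n})\,\Big|\,\mathbb P^{(m)}_{\eta_{n-m}}\Big)\le Cm\left[\Big(\big(\lambda+\tfrac1m\big)\log N\Big)^{1/4}+\frac1{\sqrt N}\right],$$

*where $C$ depends only on $B$.*

No mixing condition is needed, and the oscillation of $g$ over $S$ need not be small. In our examples $\lambda=O(1/d)$.

Now let $\pi_\beta\propto e^{-\beta H}\nu$ and $\pi=\pi_1$, and let $L$ be a $\nu$-reversible kernel. The interacting Metropolis model uses the ratio

$$G(x,y)=\frac{\pi(dy)L(y,dx)}{\pi(dx)K(x,dy)}.$$

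Then $K(x,dy)G(x,y)=L(x,dy)e^{H(x)-H(y)}$, so neither $g$ nor $P$ depends on $K$. The measure $\tilde\pi=g\,\pi_2/\pi_2(g)$ satisfies

$$\tilde\pi(dx)P(x,dy)\propto\nu(dx)L(x,dy)\,e^{-H(x)-H(y)},\tag{3}$$

and hence is reversible for $P$.

**Lattice spin systems.** Fix integers $D,R\ge1$, a number $J\ge1$ and a finite spin set $\mathcal A$. Let $\Lambda=(\mathbb Z/s\mathbb Z)^D$, $d=s^D$ and $S=\mathcal A^\Lambda$, with $\nu$ uniform. Let $H=\sum_{a\in\Lambda}h_a$, where $|h_a|\le J$ and $h_a$ depends only on the spins within sup-distance $R$ of $a$. The kernel $L$ gives a uniform spin to a uniformly chosen site. The proposal $K$ is any Markov kernel with $L/J\le K\le JL$.

**Theorem 2.** *For every $\epsilon>0$ there are $\alpha>0$ and $T,N_0<\infty$, depending only on $(\epsilon,D,R,J,|\mathcal A|)$, such that for every initial configuration*

$$\mathrm{Ent}(\eta_n|\pi_2)\le\epsilon d\qquad\text{whenever }N_0\le N\le e^{\alpha d}\text{ and }n\ge Td.$$

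*Suppose in addition that $\mathrm{Var}_{\pi_\beta}(H)\ge cd$ for all $\beta\in[1,2]$, with $c>0$ independent of $d$. Then $\|\eta_n-\pi\|_{\rm tv}\to1$ along every sequence with $N\to\infty$, $\log N=o(d)$ and $n/d\to\infty$.*

Neither translation invariance nor high temperature is assumed. For the planar Ising model with coupling between $\beta_c/2$ and $\beta_c$, the target is in the disordered phase, while the measure actually approximated is in the ordered phase.

The exponential scale is sharp: for $N\ge e^{Ad}$ with $A$ large, the estimates of [5] give convergence to $\pi$ (see the end of Section 4.1). The theorem also provides a correction. For $N_0\le N\le e^{\alpha d}$, the algorithm run with $H/2$ in place of $H$ approximates $\pi$ in the same entropy sense.

**Random walk models.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $S=\mathbb T^d$, with $\nu$ the Lebesgue measure. Let $H(x)=\sum_ah(x_a)$, where $h$ is smooth and nonconstant. Let $K=L$ be the Gaussian random walk with variance $\delta=\ell^2/d$ per coordinate, where $\ell>0$, and use multinomial selection.

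Write $\widehat x=\frac1d\sum_a\delta_{x_a}$, and let $\rho^{(\kappa)}$ be the probability measure on $\mathbb T$ with density proportional to $e^{-\kappa h}$. For independent standard normal variables $Z_i$, put

$$c_N(v)=\mathbb E\,\frac{\sum_{i\le N}e^{2\sqrt vZ_i}}{\big(\sum_{i\le N}e^{\sqrt vZ_i}\big)^2},\qquad c_\infty=0.$$

This is the probability that two given particles choose the same parent when the log-weights are independent centred Gaussians of variance $v$.

**Theorem 3.** *Let $d\to\infty$. Either $N\ge2$ is fixed, and we set $\bar N=N$, or $N\to\infty$ with $\log N=o(d)$, and we set $\bar N=\infty$.*

*(i) Suppose all particles start from one point $x^d$, with $\widehat{x^d}\to\rho_0$ weakly. Then for each $t\ge0$, $\widehat X_{\lfloor td\rfloor}\to\rho_t$ weakly in probability, where $(\rho_t)$ is the unique solution of*

$$\frac{d}{dt}\rho_t(f)=\ell^2\rho_t\Big(\tfrac12f''-\big[1-c_{\bar N}\big(\ell^2\rho_t(h'^2)\big)\big]h'f'\Big),\qquad f\in C^\infty(\mathbb T).\tag{4}$$

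*(ii) The stationary solutions of (4) are the measures $\rho^{(\kappa)}$ with*

$$\kappa=2\Big(1-c_{\bar N}\big(\ell^2\rho^{(\kappa)}(h'^2)\big)\Big).$$

*The target marginal $\rho^{(1)}$ is stationary for exactly one $\ell>0$ if $3\le\bar N<\infty$, and for none if $\bar N\in\{2,\infty\}$.*

*(iii) If $\bar N=\infty$ and $n/d\to\infty$, then $\widehat X_n\to\rho^{(2)}$ weakly in probability, from any initial configurations.*

### 1.2 Notes and contents

The model of [5] is a precursor of the sequential Monte Carlo samplers of [6]. Two kinds of high-dimensional behaviour are well known for such methods: the weights may collapse in one step [1], while tempering with invariant kernels can be stable at polynomial cost [2]. Theorem 2 describes a third kind, since its weights satisfy $w_n^i\le C/N$ at all times.

The accumulation of resampling bias has also been observed. Nemec [14] argues that diffusion Monte Carlo has exponential cost in the system size. Zhu, Wang, Chen and Lu [18] prove a bias of order $n/N$, for $n\le N$, in a Brownian example with ratio weights. To my knowledge, the limit of the interacting Metropolis model for subexponential populations has not been identified before.

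The observation that $P$ is reversible for approximately $\pi^2$, and its correction by a square root, are due to Zanella [17]; see also [8]. In those works $P$ is the proposal kernel of a single Markov chain. What is new here is that a consistent particle algorithm follows $P$ for all large subexponential $N$.

In population genetics this range corresponds to a fast-running Muller's ratchet; see Haigh [9] and the heuristic wave analysis of [16]. Rigorous Hamilton–Jacobi limits for individual-based models on logarithmic population scales are obtained in [3]. Our Lyapunov function is a rank-weighted variant of the mean fitness in Fisher's fundamental theorem.

The other tools are classical. Lemma 1 is the unbiasedness property of Feynman–Kac particle models [4]. Divergence bounds between the output of a particle model and its intended target appear in [12]. Section 4.1 adapts Holley's free energy method [10]. The scaling in Theorem 3 is that of [15], and nonlinear limits for the ordinary Metropolis algorithm were found in [13].

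Three questions are left open. We do not describe the crossover at $N=e^{\alpha d}$ for intermediate $\alpha$. We do not claim that the exponent $1/4$ is optimal. For fixed $N$, we identify the equilibria of (4) but do not prove convergence to them.

Section 2 bounds the entropy of an ancestral line by the spread of fitness in the population. Section 3 controls this spread and proves Theorem 1. Section 4 proves Theorems 2 and 3.

## 2 Feynman–Kac formulae for the ancestral line

In Sections 2 and 3 we assume (A1) and (A2), and constants $C,C_1$ depend only on $B$. Condition (A1) gives $B^{-1}\le g\le B$. By the inequality between harmonic and arithmetic means, it also gives, conditionally on $U_n$,

$$\Big\|\Big(\sum_{i\in I}G_n^i\Big)^{-1}\Big\|_4\le\frac B{|I|}\qquad\text{for nonempty }I\subset\{1,\dots,N\}.\tag{5}$$

For $u\in S^N$ put

$$\bar g(u)=\frac1N\sum_ig(u^i),\qquad\Delta(u)=\max_ig(u^i)-\bar g(u),$$

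and let $\bar G_p=\frac1N\sum_iG_p^i$.

**Lemma 1.** *For every measurable $F\ge0$ on $S^{m+1}$,*

$$\mathbb E\Big[F(X_{n-m,n},\dots,X_{n,n})\prod_{p=n-m}^{n-1}\frac{\bar G_p}{g(X_{p,n})}\Big]=\mathbb P^{(m)}_{\eta_{n-m}}(F).$$

*Proof.* Fix the starting time of the path. Let $\mathbf U_n^i$ be the line of particle $i$ from that time to time $n$, and let $\Pi_n^i$ be the corresponding product. By (2) and the identity $Nw_n^j\bar G_n=G_n^j$, the conditional mean of $\sum_i\Pi_{n+1}^iF(\mathbf U_{n+1}^i)$ given the history up to $U_n$ is

$$\sum_j\frac{\Pi_n^j}{g(U_n^j)}\int K(U_n^j,dy)\,G(U_n^j,y)F(\mathbf U_n^j,y)=\sum_j\Pi_n^j\int P(U_n^j,dy)F(\mathbf U_n^j,y).$$

Induction on the length of the path gives the result. □

**Proposition 1.** *The relative entropy in Theorem 1 is at most*

$$\sum_{p=n-m}^{n-1}\Big(B\,\mathbb E\Delta(U_p)+\frac{B^2}{\sqrt N}\Big).$$

*Proof.* Apply Lemma 1 to $e^F$ with $F$ bounded. Jensen's inequality gives

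$$\mathbb EF(X_{n-m,n},\dots,X_{n,n})-\log\mathbb P^{(m)}_{\eta_{n-m}}(e^F)\le\sum_p\mathbb E\log\frac{g(X_{p,n})}{\bar G_p}.$$

By the Donsker–Varadhan formula, the supremum of the left side over $F$ is the relative entropy.

Since $X_{p,n}$ belongs to the population $U_p$, we have $\log(g(X_{p,n})/\bar g(U_p))\le B\Delta(U_p)$. By (5),

$$\mathbb E\log\frac{\bar g(U_p)}{\bar G_p}\le\|\bar g(U_p)-\bar G_p\|_2\,\|1/\bar G_p\|_2\le\frac{B^2}{\sqrt N}.\qquad\square$$

## 3 The spread of fitness

### 3.1 A rank-weighted Lyapunov function

Fix a real number $r\in[2,N]$ and let $\varphi(k)=\log(1+k/r)$. For $u\in S^N$, label the particles so that their fitnesses $g_i=g(u^i)$ satisfy $g_1\ge\dots\ge g_N$. Define

$$\Phi(u)=\sum_{j=1}^N\big(\varphi(j)-\varphi(j-1)\big)g_j.$$

Then $0\le\Phi\le B\log N$. We shall see that selection increases $\Phi$ unless $\Delta$ is small, whereas mutation costs only $O(\lambda\log N)$.

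In this subsection we consider one transition from $u$ to $U'$. We drop the time index and write $G_i$, $w_i$ and $\bar g$. Let $N_j=\#\{i:A^i\le j\}$, so that $N_0=0$ and $N_N=N$. Put $b_j=\varphi(N_j)-\varphi(N_{j-1})$.

The increments of $\varphi$ decrease. Hence listing the new particles in any order other than by decreasing fitness can only lower the sum defining $\Phi$. Listing them by the label of their parent gives $\Phi(U')\ge\sum_jb_jg(V^j)$. Summation by parts then yields

$$\Phi(U')-\Phi(u)\ge\sum_{j<N}(g_j-g_{j+1})\big(\varphi(N_j)-\varphi(j)\big)-\sum_jb_j\,|g(V^j)-g_j|.\tag{6}$$

**Lemma 2 (mutation).** *The last sum in (6) has expectation at most $4B\lambda\log N$.*

*Proof.* Condition first on the proposals. By concavity, $b_j\le\sum_i1_{\{A^i=j\}}/(r+N_{j-1})$. On $\{A^i=j\}$, the count $N_{j-1}$ equals the same count with particle $i$ omitted. The latter is independent of $A^i$ and is always at least $N_{j-1}-1$. Since $r\ge2$, condition (2) gives

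$$\mathbb E[b_j|V]\le Nw_j\,\mathbb E\big[(1+N_{j-1})^{-1}\big|V\big].$$

If $Y$ is a sum of independent Bernoulli variables, then

$$\mathbb E\frac1{1+Y}=\int_0^1\mathbb Et^Y\,dt\le\int_0^1e^{-(1-t)\mathbb EY}dt\le\frac1{\mathbb EY}.$$

Thus $\mathbb E[b_j|V]\le G_j/\sum_{i<j}G_i$ for $j\ge2$. The denominator is independent of $V^j$. By (A2) and (5), the $j$-th term therefore has mean at most $B\lambda/(j-1)$.

For $j=1$ we use $\mathbb E[b_1|V]\le NG_1/(2\sum_{i\ge2}G_i)$, which gives the bound $B\lambda$. The total is at most $B\lambda(2+\log N)\le4B\lambda\log N$. □

**Lemma 3 (selection).** *For $1\le j<N$, let $p_j=\sum_{i\le j}g_i/\sum_ig_i$ and $m_j=j\wedge(N-j)$. Then*

$$\mathbb E\varphi(N_j)-\varphi(j)\ge\frac{Np_j-j-C_1m_j/r}{r+Np_j}.$$

*Proof.* Write $p=p_j$ and note that $j\le Np\le B^2j$. Put $\theta_i=1_{\{i\le j\}}-p$. Then $|\theta_i|\le1$ and

$$\sum_i|\theta_i|=j(1-p)+(N-j)p\le2B^2m_j.$$

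With $\Sigma=\sum_iG_i$ and $W=\sum_{i\le j}w_i$, we have

$$W-p=\Sigma^{-1}\sum_i\theta_i(G_i-g_i).$$

Let $\Sigma_i=\Sigma-G_i$. Independence and (5) give

$$\Big|\mathbb E\frac{G_i-g_i}\Sigma\Big|=\Big|\mathbb E\,(G_i-g_i)\Big(\frac1\Sigma-\frac1{\Sigma_i+g_i}\Big)\Big|\le\mathbb E\frac{(G_i-g_i)^2}{\Sigma_i^2}\le\frac C{N^2}.$$

Hence $|\mathbb EW-p|\le Cm_j/N^2$. Independent centred variables satisfy $\|\sum M_i\|_4^2\le\sqrt3\sum\|M_i\|_4^2$. So the Cauchy–Schwarz inequality and (5) also give $\mathbb E(W-p)^2\le Cm_j/N^2$.

Given the proposals, $N_j$ is a sum of independent Bernoulli variables with mean $NW$. Its conditional variance is at most $NW\wedge N(1-W)$. It follows that

$$|\mathbb EN_j-Np|\le Cm_j/N,\qquad\mathbb E(N_j-Np)^2\le Cm_j.\tag{7}$$

For $x,y\ge0$,

$$\varphi(x)-\varphi(y)\ge\frac{x-y}{r+x}\ge\frac{x-y}{r+y}-\frac{(x-y)^2}{r(r+y)}.$$

Use the first lower bound with $(x,y)=(Np,j)$ and the second with $(x,y)=(N_j,Np)$. Adding them and applying (7) and $r\le N$ proves the lemma. □

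**Proposition 2.** *For all $u\in S^N$ and $r\in[2,N]$,*

$$\mathbb E\Phi(U')-\Phi(u)\ge\frac{\Delta(u)^2}{Cr}-\frac C{r^2}-C\lambda\log N.$$

*Proof.* We have

$$\bar g\,(Np_j-j)=\sum_{i\le j}(g_i-\bar g)=\sum_{i>j}(\bar g-g_i).$$

Let $z\in[g_{j+1},g_j]$ and $a=BC_1/r$. Using the first sum when $z\ge\bar g$ and the second when $z\le\bar g$, Lemma 3 gives

$$B\big(\mathbb E\varphi(N_j)-\varphi(j)\big)\ge\begin{cases}\dfrac j{r+Np_j}\,(z-\bar g-a)&\text{if }z\ge\bar g,\\[2ex]\dfrac{m_j}{r+Np_j}\,(\bar g-z-a)&\text{if }z\le\bar g.\end{cases}$$

Both fractions are at most $1$, and the first is at least $1/(r+B^2)$. In either case the right side is at least

$$\frac{(z-\bar g-a)_+}{r+B^2}-\big(a-|z-\bar g|\big)_+.$$

Integrate over $z\in[g_N,g_1]$. The first sum in (6) then has expectation at least

$$\frac1B\left[\frac{(\Delta(u)-a)_+^2}{2(r+B^2)}-a^2\right].$$

We conclude with $(\Delta-a)_+^2\ge\Delta^2/2-a^2$ and Lemma 2. □

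### 3.2 Proof of Theorem 1

Put $\zeta=(\lambda+1/m)\log N$. Sum Proposition 2 over $m$ steps and use $0\le\Phi\le B\log N$. This gives

$$\frac1m\sum_{p=n-m}^{n-1}\mathbb E\Delta(U_p)^2\le C\Big(r\zeta+\frac1r\Big).$$

If $\zeta\le1/4$, the choice $r=N\wedge\zeta^{-1/2}$ bounds the left side by $C(\sqrt\zeta+1/N)$. If $\zeta>1/4$, the same bound holds because $\Delta\le B$. The Cauchy–Schwarz inequality and Proposition 1 complete the proof. □

## 4 Asymptotic analysis

### 4.1 Lattice spin systems

In this subsection constants depend only on $(D,R,J,|\mathcal A|)$, unless a subscript indicates otherwise. Let $B=J\exp(2J(2R+1)^D)$. On every single-site move, both $e^{|H(x)-H(y)|}$ and $G(x,y)^{\pm1}$ are at most $B$. So (A1) holds.

Write $x^{a,\sigma}$ for the configuration $x$ with spin $\sigma$ at site $a$. Then

$$g(x)=\frac1{d|\mathcal A|}\sum_{a,\sigma}e^{H(x)-H(x^{a,\sigma})}.$$

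The terms indexed by $a$ depend only on the spins within distance $2R$ of $a$. So (A2) holds with $\lambda=B^2(4R+1)^D/d$. We also have

$$B^{-2}\pi_2\le\tilde\pi\le B^2\pi_2,\qquad L\le B^2P.\tag{8}$$

Under $\pi_2$, every single-site conditional probability is at least $(|\mathcal A|B^2)^{-1}$. In particular there is a constant $C_0$ such that $\mathrm{Ent}(\mu|\tilde\pi)\le C_0d$ for all $\mu$.

Let $\mathcal E(\psi)=\langle\psi,(I-P)\psi\rangle_{\tilde\pi}$. The kernel $L$ is an average of orthogonal projections in $L^2(\nu)$. By (3), it follows that $0\le P\le I$ as an operator on $L^2(\tilde\pi)$.

**Lemma 4 (entropy balance).** *Let $Q$ be a law on $S^2$ with marginals $\mu=f\tilde\pi$ and $\mu'=f'\tilde\pi$. Then*

$$\mathrm{Ent}(\mu'|\tilde\pi)+\mathcal E(\sqrt{f'})\le\mathrm{Ent}(\mu|\tilde\pi)+2\,\mathrm{Ent}(Q|\mu\times P).$$

*Proof.* We may assume that $Q$ has a density $q$ with respect to $\tilde\pi\times P$. By Jensen's inequality,

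$$\begin{aligned}2\,\mathrm{Ent}(Q|\mu\times P)+\mathrm{Ent}(\mu|\tilde\pi)-\mathrm{Ent}(\mu'|\tilde\pi)&=-2\int\log\frac{\sqrt{f(x)f'(y)}}{q(x,y)}\,dQ\\&\ge-2\log\langle\sqrt f,P\sqrt{f'}\rangle_{\tilde\pi}.\end{aligned}$$

The last expression is at least $-\log\|P\sqrt{f'}\|^2\ge1-\|P\sqrt{f'}\|^2$. Since $P^2\le P$, this is at least $\mathcal E(\sqrt{f'})$. □

A logarithmic Sobolev inequality with constant $O(d)$ may fail at low temperature. The following version, which allows a small defect per site, always holds.

**Lemma 5.** *For every integer $k$ with $2R<k\le s$ and every law $\mu=f\tilde\pi$,*

$$\mathrm{Ent}(\mu|\tilde\pi)\le C_k\,d\,\mathcal E(\sqrt f)+Cd/k.$$

*Proof.* Write $\mathrm{Ent}_\rho(f)=\rho(f\log f)-\rho(f)\log\rho(f)$. We use three standard facts [7, 11]:

- this functional is subadditive over the factors of a product measure;
- $\rho\le M\rho'$ implies $\mathrm{Ent}_\rho\le M\,\mathrm{Ent}_{\rho'}$;
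- a finite irreducible reversible chain satisfies a logarithmic Sobolev inequality.

Represent coordinates in $\{0,\dots,s-1\}$. Let $\Gamma$ be the set of sites having a coordinate congruent modulo $k$ to one of $0,\dots,2R-1$. Then $|\Gamma|\le4DRd/k$. Its complement consists of boxes of at most $k^D$ sites, at mutual distance greater than $2R$. Given the spins $x_\Gamma$, the measure $\pi_2$ is therefore a product over these boxes. Decompose

$$\mathrm{Ent}_{\pi_2}(f)=\pi_2\big(\mathrm{Ent}_{\pi_2(\cdot|x_\Gamma)}(f)\big)+\mathrm{Ent}_{\pi_2}\big(\pi_2(f|x_\Gamma)\big).$$

Every configuration on $\Gamma$ has probability at least $(|\mathcal A|B^2)^{-|\Gamma|}$. So the second term is at most $\pi_2(f)\,|\Gamma|\log(|\mathcal A|B^2)$.

The conditional law on each box is comparable with the uniform law, with constants depending on $k$. By the three facts above, the first term is at most

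$$C_k\sum_{a,\sigma}\sum_x\pi_2(x)\Big(\sqrt{f(x^{a,\sigma})}-\sqrt{f(x)}\Big)^2.$$

By (8), this is at most $C_k'\,d\,\mathcal E(\sqrt f)$. Finally, (8) also gives $\mathrm{Ent}(\mu|\tilde\pi)\le B^2\,\mathrm{Ent}_{\pi_2}(f)$ and $\pi_2(f)\le B^2$. □

*Proof of Theorem 2.* Fix $n$ and let $\mu_p=\mathrm{Law}(X_{p,n})$, so that $\mu_n=\eta_n$. Put

$$S_p=\mathrm{Ent}(\mu_p|\tilde\pi),\qquad e_p=\mathrm{Ent}\big(\mathrm{Law}(X_{p,n},X_{p+1,n})\,\big|\,\mu_p\times P\big).$$

By the chain rule and the convexity of relative entropy, $\sum_{p=n-m}^{n-1}e_p$ is at most the entropy in Theorem 1.

Let $\tau=C_kd$ and $b=Cd/k$ be the constants of Lemma 5, and let $\gamma=\tau/(1+\tau)$. Lemmas 4 and 5 give

$$S_{p+1}-b\le\gamma(S_p-b)+2e_p.$$

Iterate this over the last $m=Td$ steps, where $T\ge1$ is an integer. For $N_0\le N\le e^{\alpha d}$, Theorem 1 yields

$$\frac{S_n}d\le\frac Ck+C_0\,e^{-T/(C_k+1)}+CT\big(\alpha^{1/4}+N_0^{-1/2}\big).$$

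Choose $k$, then $T$, then $\alpha\le1$ and $N_0$, so that each of the three terms is at most $\epsilon/4$. Since $d\ge\log N_0$, increasing $N_0$ also ensures that $s\ge k$ and $2\log B\le\epsilon d/4$. By (8), $\mathrm{Ent}(\eta_n|\pi_2)\le S_n+2\log B\le\epsilon d$.

For the second assertion, let $\mathcal Z(\beta)=\nu(e^{-\beta H})$. Since $(\log\mathcal Z)''\ge cd$ on $[1,2]$,

$$\sum_x\sqrt{\pi(x)\pi_2(x)}=\frac{\mathcal Z(3/2)}{\sqrt{\mathcal Z(1)\mathcal Z(2)}}\le e^{-cd/8}.$$

The set $E=\{\pi>\pi_2\}$ thus satisfies $\pi_2(E)\le e^{-cd/8}$ and $\pi(E^c)\le e^{-cd/8}$. The first assertion gives $\mathrm{Ent}(\eta_n|\pi_2)=o(d)$, so $\eta_n(E)\to0$ by (1). □

The variance condition holds for the Ising model with any nonzero coupling. To see this, choose at least $d/(2D+1)$ pairwise non-adjacent sites and condition on the other spins. Then $H$ is a sum of independent terms. The term at a chosen site has variance bounded below when all its neighbours equal $+1$, and this event has probability bounded below.

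**Sharpness of the exponential scale.** Take the selection rule of [5] and independent, identically distributed initial particles. Suppose $L^m(x,\cdot)\le l_mL^m(y,\cdot)$ for all $x,y$. Lemmas 3 and 4 and Theorem 3 of [5] give, for $\|f\|_\infty\le1$,

$$\mathbb E\Big|\frac1N\sum_if(U_n^i)-\pi(f)\Big|\le\frac C{\sqrt N}\sum_{p\le n}\omega_p^2\beta_p+2\beta_n.$$

Here $\omega_0=1$, and $\omega_{p+1}$ is the ratio of the supremum to the infimum of $G(x,y)\frac{d\pi L^p}{d\pi}(y)$. The numbers $\beta_p\le1$ satisfy $\beta_{m+p+1}\le2l_m\beta(L^p)$, where $\beta(L^p)$ is the Dobrushin coefficient.

In our setting $d\pi L^p/d\pi=e^HL^pe^{-H}$, so $\omega_p\le e^{Cd}$. The coupon collector bound gives $\beta(L^p)\le de^{-p/d}$, and also $l_m\le2|\mathcal A|^d$ for $m=\lceil d\log2d\rceil$. The error is therefore at most $e^{Cd}(N^{-1/2}+e^{-n/d})$. It tends to zero when $N\ge e^{Ad}$ and $n\ge Ad^2$ with $A$ large.

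### 4.2 Random walk models

We prove Theorem 3. Constants may now depend on $h$, $\ell$ and the test function $f$, and also on $N$ when $N$ is fixed.

**Growing populations.** Let $K_1$ be the one-coordinate random walk kernel. For smooth $\phi$ we have $K_1\phi-\phi=O(\delta)$ in $C^2(\mathbb T)$. Hence $\int K(x,dy)G(x,y)^{\pm4}\le(1+C\delta)^d$, and (A1) holds uniformly in $d$.

Moreover $\log g(x)=\sum_a\chi(x_a)$, where $\chi=\log(e^hK_1e^{-h})=O(\delta)$ in $C^2$. Under $K(x,\cdot)$, the increment of $\log g$ is a sum of $d$ independent terms, each with mean $O(\delta^2)$ and variance $O(\delta^3)$. Its $L^2$ norm is thus $O(1/d)$. By the Cauchy–Schwarz inequality, (A2) holds with $\lambda=O(1/d)$.

The informed kernel is a product $P_1^{\otimes d}$, with $P_1f=K_1(e^{-h}f)/K_1e^{-h}$. Taylor's formula gives

$$P_1f=f+\delta\mathcal Lf+O(\delta^2\|f\|_{C^4}),\qquad\mathcal Lf=\tfrac12f''-h'f'.$$

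Fix $t>0$ and put $m=\lfloor td\rfloor$. A telescoping sum shows that $P_1^mf\to e^{t\ell^2\mathcal L}f$ uniformly.

The coordinates of a $P$-chain $(Y_p)$ are independent given $Y_0$. By Hoeffding's inequality, the event $|\widehat Y_m(f)-\widehat Y_0(P_1^mf)|>\epsilon$ has probability at most $2e^{-c_\epsilon d}$, whatever the initial law. The entropy in Theorem 1 is $o(d)$. So (1) gives

$$\widehat X_n(f)-\widehat X_{n-m,n}\big(e^{t\ell^2\mathcal L}f\big)\longrightarrow0\quad\text{in probability},$$

uniformly in $n\ge m$ and in the initial configuration.

Taking $n=m$ proves the convergence in (i) for $\bar N=\infty$. The diffusion with generator $\mathcal L$ is uniformly ergodic on $\mathbb T$, with invariant law $\rho^{(2)}$. Taking $t$ large proves (iii).

**Fixed populations.** Write $\bar f(x)=\widehat x(f)$ and $V_n^i=U_n^i+\sqrt\delta\,\xi^i$. Conditionally on $U_n$, Taylor's formula gives

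$$d\big(\bar f(V_n^i)-\bar f(U_n^i)\big)=\sqrt\delta\sum_af'(U_{n,a}^i)\xi_a^i+\frac{\ell^2}2\overline{f''}(U_n^i)+O_{L^2}(d^{-1/2}).\tag{9}$$

For $f=-h$, the left side is $\log G_n^i$.

*Step 1: the particles stay close.* Let

$$O_n(f)=\max_{i,j}|\bar f(U_n^i)-\bar f(U_n^j)|,\qquad I_n(f)=\max_i|\bar f(V_n^i)-\bar f(U_n^i)|.$$

By (9), $\|I_n(f)\|_2\le C/d$. Given the proposals, all particles choose the same parent with probability $\sum_i(w_n^i)^N\ge N^{1-N}$. Hence

$$\|O_{n+1}(f)\|_2\le(1-N^{1-N})^{1/2}\big(\|O_n(f)\|_2+2\|I_n(f)\|_2\big).$$

Since $O_0(f)=0$, we obtain $\sup_n\|O_n(f)\|_2\le C/d$ for every smooth $f$.

*Step 2: the drift.* Let $\rho_n^d=\frac1N\sum_i\widehat{U_n^i}$. Given $U_n$, the pairs

$$(\alpha_i,\beta_i)=\sqrt\delta\sum_a\big(-h'(U_{n,a}^i),\,f'(U_{n,a}^i)\big)\xi_a^i$$

are independent centred Gaussian vectors, and $\mathrm{Cov}(\alpha_i,\beta_i)=-\ell^2\,\overline{h'f'}(U_n^i)$. Write $\alpha_i=\sigma_iZ_i$, with $\sigma_i^2=\ell^2\,\overline{h'^2}(U_n^i)$, and put $\sigma^2=\ell^2\rho_n^d(h'^2)$. Define two probability vectors by

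$$\tilde w_i\propto\exp\Big(\alpha_i-\frac{\ell^2}2\overline{h''}(U_n^i)\Big),\qquad w_i^*\propto e^{\sigma Z_i}.$$

Normalized weights are Lipschitz functions of the log-weights and are unchanged by a common shift. Also $|\sigma_i-\sigma|\le\ell\,O_n(h'^2)^{1/2}$. So by (9) and Step 1, the vectors $w_n$, $\tilde w$ and $w^*$ differ by $O(d^{-1/2})$ in $L^2$. Furthermore,

$$\mathbb E[w_i^*|U_n]=\frac1N,\qquad\sum_i\mathbb E[w_i^*(1-w_i^*)|U_n]=1-c_N(\sigma^2).$$

The quantity $d\,\mathbb E[\rho_{n+1}^d(f)-\rho_n^d(f)\,|\,U_n]$ equals

$$\sum_i\mathbb E\Big[w_n^i-\frac1N\Big|U_n\Big]\,d\big(\bar f(U_n^i)-\rho_n^d(f)\big)+\sum_i\mathbb E\Big[w_n^i\,d\big(\bar f(V_n^i)-\bar f(U_n^i)\big)\Big|U_n\Big].$$

The first sum is $O(d^{-1/2})$ in $L^1$, by Step 1 and the Cauchy–Schwarz inequality. In the second, insert (9) and replace $w_n$ by $\tilde w$. Gaussian integration by parts gives

$$\mathbb E[\tilde w_i\beta_i|U_n]=-\ell^2\,\overline{h'f'}(U_n^i)\;\mathbb E[\tilde w_i(1-\tilde w_i)|U_n].$$

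Now replace $\tilde w$ by $w^*$, and apply Step 1 to $h'f'$ and $f''$. The result is the right side of (4) evaluated at $\rho_n^d$, with an $L^1$ error $O(d^{-1/2})$ uniform in $n$.

*Step 3: passage to the limit.* The increments of $\rho_n^d(f)$ are bounded by $O_n(f)+I_n(f)$, which is $O(1/d)$ in $L^2$. The martingale part therefore has variance $O(1/d)$ over $\lfloor td\rfloor$ steps. The right side of (4) is bounded and $\mathbb T$ is compact. So the processes $(\rho^d_{\lfloor td\rfloor})_{t\ge0}$ are tight, and every limit point is a continuous solution of (4). By Step 1, $\widehat X_n(f)-\rho_n^d(f)\to0$. To prove (i), it remains to show uniqueness.

**Uniqueness.** Write $c_N(v)=\mathbb E\Theta(\sqrt vZ)$. The function $\Theta$ has bounded second derivatives, so $c_N$ is Lipschitz by the heat equation.

Given a solution of (4), put $a(t)=1-c_{\bar N}(\ell^2\rho_t(h'^2))$. By uniqueness for the linear Fokker–Planck equation, $\rho_t$ is the law of the solution of

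$$dY_t=-\ell^2a(t)h'(Y_t)\,dt+\ell\,dW_t,\qquad Y_0\sim\rho_0.$$

For two solutions of (4), use the same $Y_0$ and the same Brownian motion. Then $|a(t)-\tilde a(t)|\le C\,\mathbb E|Y_t-\tilde Y_t|$, and Gronwall's lemma gives $Y=\tilde Y$. This completes the proof of (i).

**Equilibria.** For constant $a$, the only invariant law of this diffusion is $\rho^{(2a)}$. This gives the equation for $\kappa$ in (ii). Since $h$ is nonconstant, $\rho^{(1)}$ is stationary if and only if

$$c_{\bar N}\big(\ell^2\rho^{(1)}(h'^2)\big)=\tfrac12.$$

For finite $N$, the function $\psi(\sigma)=\log\sum_ie^{\sigma Z_i}$ is almost surely strictly convex. So $\psi(2\sigma)-2\psi(\sigma)$ is strictly increasing for $\sigma>0$. Consequently

$$c_N(\sigma^2)=\mathbb E\,e^{\psi(2\sigma)-2\psi(\sigma)}$$

increases continuously and strictly from $1/N$ to $1$. It takes the value $1/2$ at exactly one $\sigma>0$ if $N\ge3$, and at none if $N=2$. Since $c_\infty=0$, this proves (ii). □
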